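\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1_n}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Distributed Output-Feedback Tracking for Partially Linearized
Two-Link Manipulators: A~Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the exponential tracking theorem of Yang,
Fang, Chen, Jiang and Cao, with a necessary correction to its overshoot
constant. The theorem concerns two-link manipulators in partially linearizing
coordinates. They follow a leader of bounded acceleration over a directed
graph with a spanning tree rooted at the leader. We give the position error
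and the sliding variable the same weight, so that their cross terms cancel.
One differential inequality, used twice, then yields global convergence at a
uniform exponential rate under a weaker gain condition. No cascade theorem or
converse Lyapunov theorem is needed. Our overshoot factor depends on the
initial error and on the leader's initial velocity. Two examples show that
neither dependence can be dropped, so the original statement is false if
uniform global exponential stability is read with a constant overshoot.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{racking} a leader whose acceleration is unknown is a basic
problem for networks of mechanical systems. A standard remedy is to dominate
that acceleration by a signum term \cite{MeReMa11,CaRe12}. On directed graphs,
Lyapunov functions are usually built from a diagonal weight adapted to the
Laplacian \cite{ZhLiQu15}. In \cite{LvLiDu15}, these two tools are combined
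with local observers for general linear agents.

For Euler-Lagrange agents without velocity measurements, the terms quadratic
in the velocities are a further obstacle. Yang, Fang, Chen, Jiang and Cao
\cite{Yang17} bring the two-link manipulator to a form with just one such
term, and design an observer and a distributed controller for that form. Their
Theorem~1 asserts that the closed loop is uniformly globally exponentially
stable (UGES). Their proof, the only one we know of, first treats the observer
by a cascade theorem. It then estimates five cross terms in the derivative of
a Lyapunov function, and joins the two parts by a converse Lyapunov theorem.

Our aim is a direct proof for the same closed loop under the same two
assumptions. It covers all the gains of \cite{Yang17}, the matrix $Q$ in their
gain bound being positive definite, as it is taken to be there. If $s$ is the
sliding variable and $r$ is the suitably scaled position error, then $\dot s$
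and $\dot r$ contain the same multiple of $s-r$. For a symmetric weight $P$,
\begin{equation}\label{eq:key}
(s+r)^TP(s-r)=s^TPs-r^TPr ,
\end{equation}
so the derivative of $s^TPs+r^TPr$ has no cross term between $s$ and $r$.
This function has the familiar form of a graph weight times a quadratic form
for one agent, as in \cite{LvLiDu15}. The sign inequality that we need is also
used in \cite{Yang17}, and treating one sub-system after the other is the
classical approach to cascades \cite{PaLo98}. The simplification comes from
the choice of weights, and from arranging the cascade by sub-system instead of
placing the observer first.

The conclusion needs one correction. We prove a uniform exponential rate, but
our overshoot factor grows with the initial error and with the leader's
initial velocity. We do not prove the bound with a constant overshoot, because
it is false: it fails even for one follower and a leader at rest.

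Sections~\ref{sec:model} and~\ref{sec:control} recall the model and the design
of \cite{Yang17}. Section~\ref{sec:main} contains the theorem and its entire
proof. Section~\ref{sec:ex} gives the two counterexamples, and
Section~\ref{sec:con} concludes.

Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$|M|$ is the determinant of a matrix $M$. We write $\one$ for the all-ones
vector and $(a,b)$ for stacked column vectors. The symbol $\succ$ refers to
positive definiteness, while inequalities between vectors are entrywise.
Entries of $x_i$ and $M_i$ are written $x_{i(\nu)}$ and ${}^iM_{jk}$.

\section{Partial linearization}\label{sec:model}

This section fixes the plant and the notions of stability.

\subsection{Dynamics of Robot Manipulator}

Follower $i\in\{1,\dots,n\}$ has joint angles $q_i\in\R^2$ and obeys
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i .
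\end{equation}
Its inertia matrix is uniformly positive definite, with entries
\begin{align*}
{}^iM_{11}&=O_{i(1)}+2O_{i(2)}\cos q_{i(2)},\\
{}^iM_{12}&=O_{i(3)}+O_{i(2)}\cos q_{i(2)},\qquad {}^iM_{22}=O_{i(3)},
\end{align*}
where the $O_{i(k)}$ are positive constants.

Let $a_{ij}=1$ if follower $i$ receives information from follower $j$, and
$b_i=1$ if it receives information from the leader. Otherwise these numbers
are zero. The matrix $W$, written $L+B$ in \cite{Yang17}, acts on $y\in\R^n$ by
\begin{equation}\label{eq:W}
(Wy)_i=\sum_j a_{ij}(y_i-y_j)+b_iy_i .
\end{equation}

\subsection{Coordinate Transformation}

Following \cite{Yang17} and its errata, put $u_i=\tau_i-G_i(q_i)$ and
\[
z_i=T_i\dot q_i,\qquad
T_i=\begin{bmatrix}{}^iM_{11}&{}^iM_{12}\\
0&\sqrt{|M_i|/{}^iM_{11}}\end{bmatrix}.
\]
Let $x_{i(1)}$ be a primitive of $z_{i(1)}$ along the motion, and let
$x_{i(2)}=\int_0^{q_{i(2)}}{}^iT_{22}(\theta)\,d\theta$. The theorem of
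\cite{Yang17} is stated for the resulting system
\begin{equation}\label{eq:plant}
\dot x_i=z_i,\qquad \dot z_i=f_i(q_i,z_i)+D_i(q_i)u_i ,
\end{equation}
where $D_i=T_iM_i^{-1}$ and
\[
f_i(q_i,z_i)=\begin{bmatrix}0\\ \delta_iz_{i(1)}^2\end{bmatrix},\qquad
\delta_i=-\frac{O_{i(2)}\sin q_{i(2)}}{{}^iM_{11}\sqrt{{}^iM_{11}|M_i|}} .
\]
The matrices $T_i^{-1}$ are bounded, and $\bar\delta=\max_i\sup|\delta_i|$ is
finite. The components with index $\nu\in\{1,2\}$ form the $\nu$th
\emph{sub-system}. We write $x_{(\nu)}=(x_{1(\nu)},\dots,x_{n(\nu)})\in\R^n$,
and likewise for the other variables.

\subsection{Problem Formulation}

The leader has state $(x_0,z_0)$ with $\dot x_0=z_0$. Its velocity and
acceleration will always mean $z_0$ and $\dot z_0$. Given estimates
$\hat x_i,\hat z_i$, put $\tilde x_i=\hat x_i-x_i$ and
$\tilde z_i=\hat z_i-z_i$. The closed-loop error is $X=(X_1,X_2)$, where
\[
X_\nu=\big(x_{(\nu)}-x_{0(\nu)}\one,\ z_{(\nu)}-z_{0(\nu)}\one,\
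\tilde x_{(\nu)},\ \tilde z_{(\nu)}\big).
\]
Suppose that, for some $\lambda>0$ and some class-$\mathcal K$ function
$\gamma$, all solutions satisfy
\begin{equation}\label{eq:def}
\|X(t)\|\le\gamma(\|X(t_0)\|)\,e^{-\lambda(t-t_0)},\qquad t\ge t_0\ge0 .
\end{equation}
The origin is then called \emph{uniformly globally $\mathcal K$-exponentially
stable}, a notion that goes back to \cite{SoEg95}. If $\gamma$ can be taken
linear, the origin is \emph{UGES} in the sense of \cite{Khalil02}.

\section{Output-feedback tracking control}\label{sec:control}

The observer and the controller below are those of \cite{Yang17}.

\subsection{Observer Design}

With gains $k_{o,1},k_{o,2}>0$, follower $i$ runs
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat x}_i&=-k_{o,1}\tilde x_i+\hat z_i,\\
\dot{\hat z}_i&=-k_{o,2}\tilde x_i+f_i(q_i,\hat z_i)+D_i(q_i)u_i .
\end{aligned}
\end{equation}

\subsection{Observer-Based Control Law Design}

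\begin{assumption}\label{as:1}
The function $z_0$ is locally absolutely continuous, and
$\|\dot z_0\|\le\bar z_0$ almost everywhere.
\end{assumption}

\begin{assumption}\label{as:2}
There is a directed path from the leader to every follower.
\end{assumption}

The following lemma is known \cite{ZhLiQu15}. Its only role is to show that
admissible gains exist, and we include its proof.

\begin{lemma}\label{lem:P}
Under Assumption~\ref{as:2}, there is a diagonal matrix $P\succ0$ such that
$Q=PW+W^TP\succ0$.
\end{lemma}

\begin{proof}
Suppose that $Wy\ge0$ and that $y$ has a negative minimum at $i$. By
\eqref{eq:W}, $b_i=0$ and every neighbor of $i$ also attains the minimum.
Tracing a path back to the leader gives a contradiction. Thus $Wy\ge0$ implies
$y\ge0$, so $W$ has an entrywise nonnegative inverse. The vectors
$h=W^{-1}\one$ and $v=W^{-T}\one$ are therefore positive. For
$P=\diag\{v_i/h_i\}$ we get $Qh=P\one+\one>0$. The symmetric matrix
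$[h_iQ_{ij}h_j]$ then has positive row sums and nonpositive off-diagonal
entries, so it is positive definite by diagonal dominance.
\end{proof}

Fix any $P$ and $Q$ with the properties in Lemma~\ref{lem:P}. For $\kappa>0$,
define
\begin{equation}\label{eq:sr}
\begin{aligned}
r_{(\nu)}&=\kappa W(x_{(\nu)}-x_{0(\nu)}\one),\\
s_{(\nu)}&=W(\hat z_{(\nu)}-z_{0(\nu)}\one)+r_{(\nu)} .
\end{aligned}
\end{equation}
With $s_i=(s_{i(1)},s_{i(2)})$, the control law is
\begin{equation}\label{eq:u}
u_i=D_i^{-1}\big(k_{c,1}\tilde x_i-k_{c,2}s_i-k_{c,3}\sign(s_i)
-f_i(q_i,\hat z_i)\big).
\end{equation}
We allow any $k_{c,1}$ and require only
\begin{equation}\label{eq:gain}
k_{c,2}Q\succ2\kappa P,\qquad k_{c,3}\ge\bar z_0 .
\end{equation}
The conditions of \cite{Yang17} are $\kappa>1$, $k_{c,1}>0$,
$k_{c,3}>\bar z_0$ and
\begin{equation}\label{eq:old}
k_{c,2}>\frac{\overline\lambda_P}{\underline\lambda_Q}
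\Big(3\kappa+\kappa^2+\frac{\kappa^2}{2(\kappa-1)}
+|k_{c,1}-k_{o,2}|\,\|W\|\Big),
\end{equation}
where $\overline\lambda_P$ is the largest eigenvalue of $P$ and
$\underline\lambda_Q>0$ is the smallest eigenvalue of $Q$ (see
Remark~\ref{rem:P}). They give
$k_{c,2}\underline\lambda_Q>3\kappa\overline\lambda_P$, and hence imply
\eqref{eq:gain}.

Solutions are taken in Filippov's sense. They are locally absolutely
continuous and satisfy the equations almost everywhere, with
$\sign(s_{i(\nu)})$ replaced by a value $\sigma_{i(\nu)}$ such that
\begin{equation}\label{eq:sigma}
|\sigma_{i(\nu)}|\le1,\qquad s_{i(\nu)}\sigma_{i(\nu)}=|s_{i(\nu)}| .
\end{equation}
Such solutions exist locally and can be continued as long as they remain
bounded \cite[\S7]{Fi88}.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $k_{o,1},k_{o,2}>0$, and
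let the control gains satisfy \eqref{eq:gain}. There are $K,\lambda>0$,
depending only on $W$, $P$, $\bar\delta$ and the gains, with the following
property. Every solution of \eqref{eq:plant}, \eqref{eq:obs}, \eqref{eq:u}
starting at a time $t_0$ extends to all $t\ge t_0$ and satisfies
\begin{align}
\|X_1(t)\|&\le K\|X_1(t_0)\|\,e^{-\lambda(t-t_0)},\label{eq:X1}\\
\|X_2(t)\|&\le K\big(\|X_2(t_0)\|+\Gamma\|X_1(t_0)\|\big)
e^{-\lambda(t-t_0)},\label{eq:X2}
\end{align}
where $\Gamma=1+|z_{0(1)}(t_0)|+\|X_1(t_0)\|$.

In particular, all tracking and observation errors converge to zero globally
at the rate $\lambda$. If $z_{0(1)}$ is bounded, the origin is uniformly
globally $\mathcal K$-exponentially stable.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sub-system, omit the index $(\nu)$, and put $\eta=(\tilde x,\tilde z)$.
By \eqref{eq:obs} and \eqref{eq:u},
\begin{equation}\label{eq:zhat}
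\dot{\hat z}=(k_{c,1}-k_{o,2})\tilde x-k_{c,2}s-k_{c,3}\sigma .
\end{equation}
Set $d=W(k_{c,3}\sigma+\dot z_0\one)$. Differentiating \eqref{eq:sr}, and
subtracting \eqref{eq:plant} from \eqref{eq:obs}, we obtain
\begin{align}
\dot r&=\kappa(s-r)-\kappa W\tilde z,\nonumber\\
\dot s&=\dot r-k_{c,2}Ws-d+(k_{c,1}-k_{o,2})W\tilde x,\nonumber\\
\dot\eta&=\tilde A\eta+\begin{bmatrix}0\\ g\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}-k_{o,1}I_n&I_n\\-k_{o,2}I_n&0\end{bmatrix}.
\label{eq:eta}
\end{align}
Here $g=0$ in the first sub-system, and
$g_i=\delta_i(\hat z_{i(1)}^2-z_{i(1)}^2)$ in the second. By \eqref{eq:W},
\eqref{eq:sigma} and $k_{c,3}\ge\bar z_0$,
\[
s_id_i=k_{c,3}\sum_ja_{ij}(|s_i|-s_i\sigma_j)
+b_i(k_{c,3}|s_i|+s_i\dot z_0)\ge0 .
\]
Since $P$ is diagonal, $s^TPd\ge0$.

Let $V_c=s^TPs+r^TPr$. Identity \eqref{eq:key} gives, almost everywhere,
\begin{align*}
\dot V_c\le{}&-s^T(k_{c,2}Q-2\kappa P)s-2\kappa r^TPr\\
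&+2(k_{c,1}-k_{o,2})s^TPW\tilde x-2\kappa(s+r)^TPW\tilde z .
\end{align*}
By \eqref{eq:gain}, the first line is at most $-2\alpha V_c$ for some
$\alpha>0$. The second is bilinear in $(s,r)$ and $\eta$, so it is at most
$\alpha V_c+\beta\|\eta\|^2$ for some $\beta>0$. Thus
\begin{equation}\label{eq:Vc}
\dot V_c\le-\alpha V_c+\beta\|\eta\|^2 .
\end{equation}
The eigenvalues of $\tilde A$ are the roots of $p^2+k_{o,1}p+k_{o,2}$, so
$\tilde A$ is Hurwitz. Let $S\succ0$ solve
$S\tilde A+\tilde A^TS=-(\beta+2)I_{2n}$, and put $V=V_c+\eta^TS\eta$. Since
$Q\succ0$ makes $W$ invertible, $V$ is a positive definite quadratic form in
$X_\nu$. With $4\lambda=\min\{\alpha,1/\|S\|\}$,
\begin{align}
\dot V&\le-\alpha V_c-2\|\eta\|^2+2\|S\|\,\|\eta\|\,\|g\|\nonumber\\
&\le-4\lambda V+\|S\|^2\|g\|^2 .\label{eq:V}
\end{align}

We apply \eqref{eq:V} twice. Write $\theta=t-t_0$ and $\rho=\|X_1(t_0)\|$, and
let $c$ denote constants with the same dependence as $K$. In the first
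sub-system $g=0$, so $\|X_1(t)\|\le c\rho e^{-2\lambda\theta}$. This proves
\eqref{eq:X1}. In the second,
\[
g_i=\delta_i\tilde z_{i(1)}
\big(2z_{0(1)}+2(z_{i(1)}-z_{0(1)})+\tilde z_{i(1)}\big),
\]
and $|z_{0(1)}(t)|\le|z_{0(1)}(t_0)|+k_{c,3}\theta$. Hence
\[
\|g\|\le3\bar\delta\big(|z_{0(1)}|+\|X_1\|\big)\|X_1\|
\le c\,\Gamma\rho\,(1+\theta)e^{-2\lambda\theta},
\]
and \eqref{eq:V} gives
\[
\frac{d}{dt}\big(e^{2\lambda\theta}V\big)
\le c\,\Gamma^2\rho^2(1+\theta)^2e^{-2\lambda\theta}.
\]
Integration yields $e^{2\lambda\theta}V(t)\le V(t_0)+c\,\Gamma^2\rho^2$, which
proves \eqref{eq:X2}. These bounds and $\dot q_i=T_i^{-1}z_i$ keep the whole
state bounded on bounded time intervals, so the solution extends to all
$t\ge t_0$.
\end{proof}

\begin{remark}
The proof in \cite{Yang17} starts from the claim, made in its Section~III-A,
that the observation errors are UGES. If that claim held, integrating
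\eqref{eq:Vc} would give UGES of the closed loop at once. The claim overlooks
the unbounded factor $\hat z_{i(1)}+z_{i(1)}$ in $g_i$, which is the only
source of $\Gamma$. UGES does hold in three forms. It holds for the first
sub-system, by \eqref{eq:X1}. It holds on the invariant set
$\tilde x_{(1)}=\tilde z_{(1)}=0$, where $g=0$, and so under state feedback.
If $z_{0(1)}$ is bounded, it also holds for the whole loop in the rescaled
coordinates $((1+\|X_1\|)X_1,X_2)$, by \eqref{eq:X1} and \eqref{eq:X2}.
\end{remark}

\begin{remark}\label{rem:P}
Lemma~2 of \cite{Yang17} takes $P=\diag\{1/h_i\}$ with $h=W^{-1}\one$, and
states that $Q\succ0$. Theorem~\ref{thm:main} covers this $P$ whenever that
statement is true, but it can fail (compare \cite{ZhLiQu15}). If follower~1
listens only to the leader and nine others listen only to follower~1, then
$y^TQy=-1$ for $y=(2,1,\dots,1)$.

Condition \eqref{eq:old} cannot be used with $\underline\lambda_Q<0$, where it
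would admit every $k_{c,2}>0$. To see this, add to the graph a separate
directed triangle of followers who also listen to the leader. Then $W$ has a
nonreal eigenvalue $\mu$. The linear part of the loop has the modes
$p^2+k_{c,2}\mu(p+\kappa)=0$, that is,
$p=\pm\sqrt{-k_{c,2}\kappa\mu}+O(k_{c,2})$. One of them is unstable for small
$k_{c,2}$, and the bounded term $d$ cannot stop it from diverging from large
initial values.
\end{remark}

\begin{remark}
Like Theorem~1 of \cite{Yang17}, our theorem concerns the coordinates $(x,z)$.
For identical robots, $x_{i(2)}$ is one and the same bi-Lipschitz function of
$q_{i(2)}$, so $q_{i(2)}-q_{0(2)}$ also decays exponentially. We do not claim
this for the first angle, although the proof in \cite{Yang17} does. Adding a
constant to $q_{i(1)}$ while keeping the primitive $x_{i(1)}$ preserves the
closed-loop equations, so $X=0$ does not force $q_{i(1)}=q_{0(1)}$.
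\end{remark}

\section{Examples}\label{sec:ex}

We now show that neither variable term of $\Gamma$ can be omitted. This
section is not needed for the proof of Theorem~\ref{thm:main}.

Take one follower and omit its index, so that $W=P=1$ and $Q=2$. Let
$\bar z_0=1$, $\kappa=2$ and
\[
(k_{o,1},k_{o,2})=(4,3),\qquad (k_{c,1},k_{c,2},k_{c,3})=(9,10,2).
\]
The right side of \eqref{eq:old} equals $9$, so all the gain conditions of
\cite{Yang17} hold. For $R>0$ put $\varepsilon=Re^{-3(t-t_0)}$. Substitution
shows that the first sub-system has the solution
\begin{equation}\label{eq:sol}
X_1=\varepsilon\,(1,-3,1,1),\quad s_{(1)}=0,\quad
\sigma_{(1)}=-\dot z_{0(1)}/2 .
\end{equation}
Along it, the second sub-system is driven by
\begin{equation}\label{eq:g}
g=\delta\,(2z_{0(1)}\varepsilon-5\varepsilon^2).
\end{equation}

\begin{proposition}
For this closed loop, the following hold.
\begin{enumerate}
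\item[(a)] If $z_0(t)=(t,0)$ and $x_{0(2)}$ is the value of $x_{(2)}$ at
$q_{(2)}=\pi/2$, then the origin is not uniformly stable.
\item[(b)] If $x_0=z_0=0$, then the origin is not UGES.
\end{enumerate}
\end{proposition}

\begin{proof}
Below, $x,z,\hat z,\tilde x,\tilde z,s,\sigma$ refer to the second sub-system.

(a) Use \eqref{eq:sol} with $R=1/t_0$ and $X_2(t_0)=0$, and let
$t_0\to\infty$. Since $X(t_0)\to0$, uniform stability would give
$\sup_{t\ge t_0}\|X(t)\|\to0$. Then $q_{(2)}\to\pi/2$ uniformly, and
\eqref{eq:g} gives
\[
\int_{t_0}^{t_0+1}g\,dt\to2\delta(\pi/2)\int_0^1e^{-3\theta}d\theta\ne0 .
\]
But $g=\dot{\tilde z}+3\tilde x$ by \eqref{eq:eta}, so the same integral tends
to zero. This is a contradiction.

(b) The idea is that the uncompensated centrifugal force traps the second link
in a potential well. Regard
\[
U=\frac1{2M_{11}(q_{(2)})}-\frac1{2M_{11}(0)}\ge0
\]
as a function of $x$, and let $\ell=\int_0^\pi T_{22}(\theta)\,d\theta$. Then
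$U$ has period $2\ell$, $U(0)=0$ and $U(\ell)>0$. Moreover $U'=-\delta$,
because $dx/dq_{(2)}=T_{22}$.

Let $t_0=0$, and let $R$ be a large integer multiple of $2\ell$. Use
\eqref{eq:sol} with $X_2(0)=(R,0,0,0)$, so that $\|X(0)\|=\sqrt{13}\,R$. Put
$w=5R^2e^{-6t}$ and $F=9\tilde x-10s$. By \eqref{eq:zhat}, \eqref{eq:eta} and
\eqref{eq:g},
\[
\dot x=z,\qquad \dot z=F-2\sigma-wU'(x).
\]
Suppose that the origin is UGES. Then $\|X(t)\|\le cR$ for all $t\ge0$, and
$|x(t_*)|\le R/2$ at some time $t_*$. Here $t_*$ and the constants $c$ do not
depend on $R$. Hence there is a first time $t_1\le t_*$ at which $|x-R|=\ell$.
Also $|z|,|F|,|\dot F|\le cR$, since
\[
\dot F=9(\tilde z-4\tilde x)-10(6\tilde x-10s-2\sigma+2z).
\]
The function $E=z^2/2+wU(x)-(x-R)F$ satisfies $E(0)=0$. Since $\dot wU\le0$,
\[
\dot E=\dot wU-2\sigma z-(x-R)\dot F\le cR\quad\text{on }[0,t_1].
\]
Therefore
\[
5R^2e^{-6t_*}U(\ell)-c\ell R\le E(t_1)\le ct_*R ,
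\]
which is impossible for large $R$.
\end{proof}

\section{Conclusion}\label{sec:con}

With equal weights on the position error and the sliding variable, the
analysis of the closed loop of \cite{Yang17} reduces to the single inequality
\eqref{eq:V}. Under Assumptions~\ref{as:1} and~\ref{as:2} and the gain
condition \eqref{eq:gain}, it gives global convergence of the transformed
errors at a uniform exponential rate. The overshoot depends on the initial
error and on the leader's initial velocity, and in general it must.

\end{document}
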